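\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}

\title{The storage complexity of shifted systems in cubic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cubic regularization and trust-region methods need the solution of
\((H+\lambda I)d=b\) for a shift that is not known in advance.
Implementations either keep vectors for many tentative shifts or pay for
Hessian-vector products a second time.
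We determine the best possible compromise over all algorithms.
Let \(0\preceq H\preceq\kappa I\) have order \(n\), and suppose that any shift in
\([1,\kappa]\) must be served to relative accuracy \(\eps\) in the energy norm
from \(b\), a stored string of bits, and \(t\) further products.
With \(L=\log(1/\eps)\) and \(\kappa_t=\kappa L^2/(t+L)^2\), the necessary and
sufficient number of bits is
\[
  \Theta\bigl(nL\log\kappa_t\,(\log\kappa_t+L/(t+1))\bigr),
\]
provided that \(1/\eps\) and \(\kappa_t\) exceed absolute constants and that \(n\)
is large in terms of \(\kappa\), \(\eps\) and \(t\).
Only stored bits and further products are counted, and arithmetic is exact.
At fixed accuracy, a table of one vector per shift on a geometric grid thus has
optimal size up to a constant, unless \(\kappa^{1/2-o(1)}\) products are spent.
At high accuracy it does not: for fixed \(\kappa\) and \(t\), the optimal storage is
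divided by exactly \(t+1\) in the limit \(\eps\to0\), and we identify its leading
constant.
The lower bound extends to cubic and trust-region subproblems, and the method also
yields the cost of keeping a whole Krylov space available.
\end{abstract}

\maketitle

\section{Introduction}

A step of adaptive cubic regularization \citep{cgt} for a smooth objective
\(f:\R^n\to\R\) is an approximate solution of
\begin{equation}\label{eq:cubic}
  \min_{d\in\R^n}\ c^\alpha(d):=q(d)+\tfrac13\alpha^{-1}\|d\|^3,
  \qquad q(d):=-b^Td+\tfrac12d^THd,
\end{equation}
where \(b=-\nabla f(x)\) and \(H=\nabla^2f(x)\).
Outside the so-called hard case, the minimizer lies on the path
\begin{equation}\label{eq:path}
  d(\lambda):=(H+\lambda I)^{-1}b,
\end{equation}
and so does that of the trust-region subproblem.
A Krylov method learns the appropriate shift only at the end of its run, and a
rejected step calls for yet another shift.
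Something must therefore be remembered, or recomputed.

GLTR \citep{gltr} keeps all Lanczos vectors or generates them again.
\citet{do} regard both options as too expensive for large problems.
Their method ARC\(_q\)K follows \citet{fm} and carries conjugate gradient iterates
for a geometric grid of shifts, so that every candidate step is available without
another product.
They also ask whether work on a shift should be postponed until it is needed.
The same choice arises for matrix functions.
\citet{gs} compare two-pass, multi-shift and restarted methods, \citet{cgmm} and
\citet{cs} give methods whose number of vectors is governed by the degree of a
rational approximation, and \citet[\S6.3]{chen} describes a second pass that starts
from checkpoints.
For shifts that range over a factor \(\kappa\), rational approximation shows that
\(O(\log\kappa\,\log(1/\eps))\) vectors represent \eqref{eq:path} to accuracy
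\(\eps\) \citep{bt}.

Those results are upper bounds.
They do not say how much storage is necessary, or how much of it a few products can
replace.
Counting vectors cannot settle the matter, because one vector with long entries can
hold as much as many vectors with short ones, and because an algorithm need not
store vectors at all.
Lower bounds for arbitrary algorithms are known for the number of products needed
to solve one system \citep{dem,shamir}, and bounds that involve memory are known
for nonsmooth convex minimization \citep{mssv} and for data structures that read
individual matrix entries \citep{garg}.
We know of none for the present problem.

In this paper we count bits, and we allow any encoding and any algorithm.
Let \(0\preceq H\preceq\kappa I\) and \(\lambda\in[1,\kappa]\), let \(\eps\) be the
relative accuracy in the energy norm, and let \(t\) be the number of products
allowed once \(\lambda\) is known.
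Put
\begin{equation}\label{eq:params}
  L:=\log(1/\eps),\qquad \kappa_t:=\kappa\Bigl(\frac{L}{t+L}\Bigr)^2 .
\end{equation}
Our main result, Theorem~\ref{th:main}, is that the least number of bits is
\begin{equation}\label{eq:main}
  M_n(t)=\Theta\Bigl(n\,L\log\kappa_t\Bigl(\log\kappa_t+\frac{L}{t+1}\Bigr)\Bigr)
\end{equation}
when \(1/\eps\) and \(\kappa_t\) exceed absolute constants and \(n\) is large in
terms of the other parameters.
For large \(\kappa\), this covers every \(t\) from zero to a fixed fraction of
\(\sqrt\kappa L\), the order of the cost of solving from scratch.

There are three regimes.
Up to \(t\approx L/\log\kappa\), storage decreases like \(1/(t+1)\).
It then stays at \(\Theta(nL\log^2\kappa)\) up to \(t=L\kappa^{1/2-\delta}\), for any
fixed \(\delta>0\).
Only beyond that does it decrease again.
For fixed \(\eps\) and large \(\kappa\) the first regime is absent, and
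\eqref{eq:main} at \(t=0\) amounts to \(\Theta(\log\kappa)\) vectors with entries of
\(\Theta(\log\kappa)\) bits.
This is the size of a table such as that of ARC\(_q\)K, and no algorithm saves more
than a constant factor on it without spending \(\kappa^{1/2-o(1)}\) products.

The lower bound rests on one reduction.
We guess the stored bits, serve many shifts in parallel, and compute the
exponentially small probability that all answers are accurate.
Its exponent is an integral of \(\log\det(I+K^2PP^T)\) for a polynomial matrix \(P\)
of degree \(t\).
Interpolation bounds that integral in the first regime, and spectral factorization
in the other two.

Section~\ref{sec:model} defines the model and proves the lower bound.
Section~\ref{sec:impl} describes schemes that attain it and finds the leading
constant at high accuracy.
Section~\ref{sec:ext} treats cubic and trust-region subproblems, entire Krylov
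spaces, and randomized and block methods.

\subsection*{Notation}
We write \(\|\cdot\|\) for the Euclidean and spectral norms, \(\|\cdot\|_F\) for the
Frobenius norm, \(\|v\|_\lambda^2:=v^T(H+\lambda I)v\), and \(e_j\) for the \(j\)th
coordinate vector.
Logarithms are natural unless a base is shown.
The constants in \(O\), \(\Omega\) and \(\Theta\) are absolute, except that they may
depend on parameters that are said to be fixed.

\section{The storage model}\label{sec:model}

\begin{definition}
A \emph{scheme with \(M\) bits and \(t\) products} consists of an encoder and a
decoder.
The encoder maps \((H,b)\) to a word in \(\{0,1\}^M\).
The decoder receives a word, the vector \(b\) and a request.
It obtains at most \(t\) products \(Hv\), where each \(v\in\R^n\) may depend on
everything it has seen, and returns a vector.
All maps are measurable and otherwise arbitrary.
They may depend on \(n\), \(\kappa\), \(\eps\) and \(t\).
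\end{definition}

The encoder stands for all the work done before the shift is known, and the word
for the contents of memory at that time.
Requests are shifts until Section~\ref{sec:ext}, except in the general
Lemmas~\ref{le:reduction} and~\ref{le:det}.

\begin{assumption}\label{as:acc}
For all symmetric \(H\) with \(0\preceq H\preceq\kappa I\), all \(b\in\R^n\) and all
requests \(\lambda\in[1,\kappa]\), the answer \(d\) satisfies
\(\|d-d(\lambda)\|_\lambda\le\eps\|d(\lambda)\|_\lambda\).
\end{assumption}

Equivalently, \(d\) achieves a fraction \(1-\eps^2\) of the largest decrease of
\(q(d)+\frac12\lambda\|d\|^2\).
We let \(M_n(t)\) be the least \(M\) for which a scheme with \(t\) products
satisfies Assumption~\ref{as:acc}.

\begin{assumption}\label{as:range}
We have \(\eps\le\eps_0\) and \(\kappa_t\ge\kappa_0\), where \(\eps_0>0\) is a
sufficiently small and \(\kappa_0\) a sufficiently large absolute constant.
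\end{assumption}

Given one scheme for each \(n\), we call a number \(B\) \emph{admissible} if
\(B\ge1\) and \(M\log2\le Bn\) for infinitely many \(n\).
Our task is to bound admissible numbers from below.

\subsection{Reduction to polynomial matrices}

The first lemma is the block Krylov simulation of \citet{chewi}, and its proof
follows \citet[Lemma~4]{shamir}.
We include it because we need the degree to be bounded by the number of rounds
rather than the number of products.

\begin{lemma}\label{le:sim}
Let \(\Lambda\) be diagonal, \(\tilde b\ne0\), and \(U\) a Haar distributed
orthogonal matrix.
Suppose that a deterministic algorithm receives \(U^T\tilde b\), multiplies \(r\)
vectors by \(U^T\Lambda U\) in each of \(t\) rounds, and returns
\(d_1,\dots,d_r\).
Then \(U\) can be coupled with a standard Gaussian matrix \(G\) of size
\(n\times r(t+1)\) so that, almost surely, every \(Ud_j\) lies in
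\[
  \mathcal K_t:=\operatorname{span}\{\Lambda^iv \mid 0\le i\le t,\
  v=\tilde b\text{ or }v\text{ is a column of }G\}.
\]
\end{lemma}

\begin{proof}
We sample \(U\) as the algorithm runs.
At any time \(U\) has been fixed on a subspace \(S\) and, given the past, is a
uniformly distributed isometry from \(S^\perp\) to \((US)^\perp\).
Initially \(S\) is spanned by \(U^T\tilde b\).

Suppose the algorithm submits or returns a vector \(v\notin S\).
The image of its normalized component in \(S^\perp\) is uniform on the unit sphere
of \((US)^\perp\).
We take for this image the normalized projection of an unused column of \(G\), and
add \(v\) to \(S\).
Once all vectors of a round have been treated, we determine the products
\(U^T(\Lambda Uv)\) one at a time.
If \(\Lambda Uv\notin US\), we draw the preimage of its normalized component in
\((US)^\perp\) uniformly from the unit sphere of \(S^\perp\), with fresh randomness,
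and add it to \(S\).

Each step samples from the correct conditional distribution, so completing \(U\)
uniformly at the end gives a Haar matrix.
By induction, \(US\subseteq\mathcal K_i\) after \(i\) rounds, and the treatment of
the returned vectors preserves \(US\subseteq\mathcal K_t\).
\end{proof}

Our hard instances have a few simple eigenvalues, at which the answers are tested,
and many others, which make the answers expensive to store.
Fix a continuous function \(\phi=(\phi_1,\dots,\phi_r):[0,\kappa]\to\R^r\), points
\(x_1,\dots,x_r\in[0,\kappa]\), weights \(b_1,\dots,b_r\), and a probability measure
\(\mu\) on \([0,\kappa]\) whose support has at least \(t+1\) points.
Let \(y_1,y_2,\dots\) be points of that support whose empirical measures converge
weakly to \(\mu\).
With \(\nu:=n-r\), put
\begin{equation}\label{eq:instance}
  \Lambda:=\diag(x_1,\dots,x_r,y_1,\dots,y_\nu),\qquad
  \tilde b:=(b_1,\dots,b_r,\nu^{-1/2},\dots,\nu^{-1/2}).
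\end{equation}
We say that a scheme \emph{has errors \((\eta_0,\eta_1)\)} if there are \(r\)
requests with the following property.
For every orthogonal \(U\), their answers \(d_j\) on the instance
\((U^T\Lambda U,U^T\tilde b)\), possibly rescaled by fixed constants, are such that
the matrix with columns \(Ud_j-\phi_j(\Lambda)\tilde b\) has Frobenius norm at most
\(\eta_0\) in its first \(r\) rows and at most \(\eta_1\) in the others.

\begin{lemma}\label{le:reduction}
Let \(B\) be admissible for schemes with \(t\) products and errors
\((\eta_0,\eta_1)\), where \(\eta_0,\eta_1>0\) do not depend on \(n\).
Put \(J:=r(t+1)\) and \(K:=1/(2\eta_1)\).
There exist polynomials \(p\) and \(P\) of degree at most \(t\), with values in
\(\R^r\) and \(\R^{r\times J}\), and vectors \(u_1,\dots,u_r\in\R^J\), such that
\(s:=p-\phi\) and \(W:=I+K^2PP^T\) satisfy
\begin{subequations}
\begin{gather}
  \int\bigl(\log\det W+K^2s^TW^{-1}s\bigr)\dd\mu\le2B+3,\label{eq:cost}\\
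  \sum_{i=1}^r\|b_is(x_i)+P(x_i)u_i\|^2\le4\eta_0^2,\qquad
  \max_i\|u_i\|^2\le8B.\label{eq:probe}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
In this proof everything but \(n\) is fixed, and \(n\to\infty\) along values for
which \(M\log2\le Bn\).
Let \(U\) be Haar distributed.
Some word is produced with probability at least \(2^{-M}\ge e^{-Bn}\).
Give that word to \(r\) copies of the decoder, one per request, regardless of the
instance, and run them side by side.
This is an algorithm with \(t\) rounds, and it meets both error bounds with
probability at least \(e^{-Bn}\).

Apply Lemma~\ref{le:sim}, and let \(g_1,\dots,g_n\in\R^J\) be the rows of \(G\).
There is a random polynomial matrix \(\Pi=[p\ \ P]\) of degree at most \(t\) such
that the \(l\)th row of the error matrix, written as a column, is
\[
  \tilde b_l\,s(\Lambda_{ll})+\nu^{-1/2}P(\Lambda_{ll})g_l .
\]
We use \(\Pr(\chi_k^2>z)\le2^{k/2}e^{-z/4}\).
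Outside an event of probability \(O(e^{-(B+1)n})\), the vectors
\(u_i:=\nu^{-1/2}g_i\), \(i\le r\), satisfy \(\|u_i\|^2\le8B\), and
\(\nu^{-1/2}\|G\|_F\) is below a constant.
Equip the space of all \(\Pi\) with the norm
\(\|\Pi\|:=\max_{[0,\kappa]}\|\Pi(x)\|\).
There is a lattice in this space, independent of \(n\), so fine that rounding
\(\Pi\) to it then changes the error matrix by at most \(\min(\eta_0,\eta_1)\) in
Frobenius norm.
Hence, with probability at least \(\frac12e^{-Bn}\), some lattice point satisfies
\eqref{eq:probe} and
\begin{equation}\label{eq:bulk}
  \sum_{l=1}^\nu K^2\|s(y_l)+P(y_l)g_{r+l}\|^2\le\nu .
\end{equation}
It suffices to prove that \eqref{eq:bulk} holds for some lattice point violating
\eqref{eq:cost} with probability only \(O(e^{-(B+1)n})\).

For a standard Gaussian vector \(g\), a fixed vector \(s\) and a fixed matrix \(P\),
\begin{equation}\label{eq:gauss}
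  \mathbb E\,e^{-K^2\|s+Pg\|^2/2}
  =\frac{e^{-K^2s^TW^{-1}s/2}}{\sqrt{\det W}}
  \le\frac1{\sqrt{\det(W+K^2ss^T)}}\le\frac1{K\|[s\ \ P]\|}.
\end{equation}
By Markov's inequality, the probability of \eqref{eq:bulk} for a fixed \(\Pi\) is at
most \(e^{\nu/2}\) times the product of these expectations over
\(y_1,\dots,y_\nu\).
If \(\Pi\) violates \eqref{eq:cost}, the equality in \eqref{eq:gauss} and weak
convergence make this at most \(e^{-(B+1)\nu}\) for large \(n\).
This takes care of the finitely many lattice points with \(\|\Pi\|\le R\), for any
fixed \(R\).

For the others, choose \(t+1\) disjoint compact intervals whose interiors have
positive \(\mu\)-measure.
For large \(n\), each contains at least \(\theta\nu\) of the \(y_l\), with
\(\theta>0\) fixed.
There is a constant \(c>0\) such that \(\|\Pi(y)\|\ge2c\|\Pi\|\) throughout one of
the intervals, for otherwise Lagrange interpolation at one point of each would give
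\(\|\Pi\|<\|\Pi\|\).
If \(R\) is large and \(\|\Pi\|>R\), it follows that
\(\|[s\ \ P](y_l)\|\ge c\|\Pi\|\) for at least \(\theta\nu\) indices.
The remaining expectations are at most one, so the total probability is at most
\[
  e^{\nu/2}(cKR)^{-\theta\nu}\sum_{\|\Pi\|>R}(R/\|\Pi\|)^{\theta\nu}.
\]
The lattice sum stays bounded as \(n\to\infty\), and a large enough \(R\) makes the
whole expression \(O(e^{-(B+1)n})\).
\end{proof}

Both applications of Lemma~\ref{le:reduction} use the following estimate for a
scaled Cauchy matrix.

\begin{lemma}\label{le:cauchy}
Let \(h:=4\pi^2/L\le1\), \(\tau_i:=e^{ih}\) and
\(A_{ij}:=\tau_i^{1/4}\tau_j^{3/4}/(\tau_i+\tau_j)\) for \(1\le i,j\le r\).
Then all singular values of \(A\) are at least \(\eps^{1/4}\).
\end{lemma}

\begin{proof}
We have \(A_{ij}=F((i-j)h)\) with \(F(u)=e^{u/4}/(1+e^u)\).
The Fourier transform \(\hat F(\omega)=\pi/\sin(\pi/4-\ii\pi\omega)\) satisfies
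\[
  \operatorname{Re}\hat F(\omega)
  =\frac{\sqrt2\,\pi\cosh\pi\omega}{\cosh^2\pi\omega+\sinh^2\pi\omega}
  \ge e^{-\pi|\omega|}.
\]
By Poisson summation, the symbol of the Toeplitz matrix \(A\) is
\(h^{-1}\sum_k\hat F((\theta+2\pi k)/h)\).
For \(|\theta|\le\pi\), its real part is at least \(e^{-\pi^2/h}=\eps^{1/4}\).
Thus \(v^TAv\ge\eps^{1/4}\|v\|^2\) for all \(v\in\R^r\).
\end{proof}

\subsection{Few products}

The next bound applies to any family of matrix functions.

\begin{lemma}\label{le:det}
Let \(r>t+1\), and let \(\phi_1,\dots,\phi_r\) be continuous with
\(|\phi_j|\le1\) on \([0,\kappa]\).
Let \(B\) be admissible for schemes with \(t\) products that return each
\(\phi_j(H)b\) with error at most \(\eps\|b\|\) whenever
\(0\preceq H\preceq\kappa I\).
For any \(x_1,\dots,x_r\in[0,\kappa]\) and \(C:=[\phi(x_1)\ \cdots\ \phi(x_r)]\),
\begin{equation}\label{eq:det}
  (t+1)(B+\tfrac32)\ge\log|\det C|+(r-t-1)L-r\log(17r^2B).
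\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:instance}, let all \(b_i=1\) and let \(\mu\) be uniform on the zeros
\(z_0,\dots,z_t\) of the Chebyshev polynomial of degree \(t+1\) for \([0,\kappa]\).
Since \(\|\tilde b\|^2=r+1\), Lemma~\ref{le:reduction} applies with
\(\eta_0=\eta_1=2r\eps\) and \(K=1/(4r\eps)\).
By discrete orthogonality of the Chebyshev polynomials, the Lagrange polynomials of
these nodes satisfy \(\sum_k\ell_k(x)^2\le2\) on \([0,\kappa]\).

Put \(\mathbf P:=[P(z_0)\ \cdots\ P(z_t)]\) and \(v_i:=s(x_i)+P(x_i)u_i\).
Then \(\phi(x_i)=p(x_i)+\sum_k\ell_k(x_i)P(z_k)u_i-v_i\), which reads
\[
  KC=K[p(x_1)\ \cdots\ p(x_r)]+[K\mathbf P\ \ I]\,Z,
\]
where column \(i\) of \(Z\) stacks \(\ell_0(x_i)u_i,\dots,\ell_t(x_i)u_i\) and
\(-Kv_i\).
By \eqref{eq:probe}, \(\|Z\|_F^2\le16Br+1\le17Br\).
The first matrix on the right has rank at most \(t+1\), so its null space contains
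the columns of a matrix \(V\) with \(r':=r-t-1\) orthonormal columns.

We compare the products of the singular values on the two sides of
\(KCV=[K\mathbf P\ \ I]ZV\).
Because \(\|C\|\le r\) and the singular values of \([K\mathbf P\ \ I]\) are at least
one,
\[
  K^{r'}\,|\det C|\,r^{-(t+1)}\le
  (17Br)^{r'/2}\det(I+K^2\mathbf P^T\mathbf P)^{1/2}.
\]
Fischer's inequality and \eqref{eq:cost} bound the last determinant by
\(\prod_k\det W(z_k)\le e^{(t+1)(2B+3)}\).
Taking logarithms and using \(4r\sqrt{17Br}\le17r^2B\) gives \eqref{eq:det}.
\end{proof}

\begin{lemma}\label{le:few}
Let Assumptions~\ref{as:acc} and~\ref{as:range} hold, and let
\(L\ge8(t+1)\log\kappa\).
Then every admissible \(B\) is \(\Omega(L^2\log\kappa/(t+1))\).
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{le:cauchy}, let \(r:=\lfloor h^{-1}\log\kappa\rfloor\),
\(x_i:=\tau_i\) and \(\phi_j(x):=1/(x+\tau_j)\).
Then \(4(t+1)\le r\le L^2\).
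Assumption~\ref{as:acc} implies \(\|d-d(\lambda)\|\le\eps\|b\|\), so
Lemma~\ref{le:det} applies.
Lemma~\ref{le:cauchy} gives
\(\log|\det C|\ge-r(L/4+\log\kappa)\ge-3rL/8\).
We may suppose that \(B\le rL\), and then \(\log(17r^2B)\le L/8\).
Thus the right-hand side of \eqref{eq:det} is at least \(rL/4\), and
\(B\ge rL/(10(t+1))\).
\end{proof}

\subsection{Many products}

Lemma~\ref{le:det} says nothing once \(t\) exceeds the numerical dimension of the
path, and a different obstruction takes over.
A polynomial of degree \(t\) cannot separate eigenvalues well below \(\kappa_t\)
without being large on the rest of the spectrum, where it amplifies the errors of
whatever was stored.
We make this quantitative by taking for \(\mu\) a harmonic measure.

We use the matrix Fej\'er--Riesz theorem \citep{rosenblatt}: a matrix trigonometric
polynomial that is Hermitian and positive definite on \(|\zeta|=1\) equals
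\(\Theta(\zeta)\Theta(\zeta)^*\) there, for a matrix polynomial \(\Theta\) that is
invertible on \(|\zeta|\le1\).

\begin{lemma}\label{le:many}
Let Assumptions~\ref{as:acc} and~\ref{as:range} hold.
Then every admissible \(B\) is \(\Omega(L\log^2\kappa_t)\).
\end{lemma}

\begin{proof}
\emph{The instance.}
Put \(a:=10^{-4}\kappa_t\), \(\sigma:=\sqrt{a/\kappa}=L/(100(t+L))\),
\(z_0:=(1-\sigma)/(1+\sigma)\), and
\[
  y(\zeta):=\frac{4a\zeta}{(1+\zeta)^2-\sigma^2(1-\zeta)^2},\qquad
  \beta(\zeta):=\frac{\zeta+z_0}{1+z_0\zeta}.
\]
The function \(y\) has degree two and \(y(\zeta)=y(1/\zeta)\), so it is injective on
the open unit disc.
Its only pole there is a simple one at \(-z_0\).
On the unit circle, \(|\beta|=1\) and
\begin{equation}\label{eq:circle}
  y(e^{\ii\theta})=\frac{a}{\cos^2(\theta/2)+\sigma^2\sin^2(\theta/2)}
  =\frac{4a}{(1+\sigma)^2|1+z_0e^{\ii\theta}|^2}\in[a,\kappa].
\end{equation}
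Let \(\mu\) be the distribution of \(y(e^{\ii\theta})\) for uniform \(\theta\).
Since \(a\) is large, for real \(\zeta\) with \(0<|\zeta|\le a^{-3/4}\) we have
\begin{equation}\label{eq:near0}
  3\le\frac{y(\zeta)}{a\zeta}\le5,\qquad 3\le\frac{y'(\zeta)}a\le5,\qquad
  \eps^{1/20}\le\beta(\zeta)^t\le1 .
\end{equation}
The last bounds follow from
\(0\le1-\beta(\zeta)=(1-z_0)(1-\zeta)/(1+z_0\zeta)\le4\sigma\), from
\(1-4\sigma\ge e^{-5\sigma}\), and from \(5\sigma t\le L/20\).

With \(h\) and \(\tau_i\) as in Lemma~\ref{le:cauchy}, let
\(r:=\lfloor(4h)^{-1}\log a\rfloor\) and \(\xi_i:=\tau_i/a\).
Then \(1\le\tau_i\le a^{1/4}\) and \(\xi_i\le a^{-3/4}\).
We define
\[
  x_i:=y(\xi_i),\qquad \lambda_j:=-y(-\xi_j),\qquad b_i:=\tau_i^{1/4},\qquad
  \phi_j(x):=\frac{\tau_j^{3/4}}{x+\lambda_j},
\]
request the shifts \(\lambda_j\in[3\tau_j,5\tau_j]\), and rescale the answers by
\(\tau_j^{3/4}\).
On the instances \eqref{eq:instance},
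\[
  \|d(\lambda_j)\|_{\lambda_j}^2
  \le\sum_i\frac{\tau_i^{1/2}}{3(\tau_i+\tau_j)}+\frac1a
  \le\tau_j^{-1/2}\Bigl(\frac16\sum_{k\in\mathbb Z}\operatorname{sech}\frac{kh}2+1\Bigr)
  \le L\tau_j^{-1/2},
\]
because the last sum is at most \(1+2\pi/h\).
The squared energy norm of the \(j\)th rescaled error is therefore at most
\(\eps^2L\tau_j\).
The first \(r\) diagonal entries of \(\Lambda+\lambda_jI\) are at least \(\tau_j\),
and the others at least \(a\).
Hence Lemma~\ref{le:reduction} applies with
\[
  \eta_0=\eps\sqrt{Lr},\qquad \eta_1=\eta_0\,a^{-3/8}.
\]
We shall prove that \(B\ge r\log a/50\), which is the claim.
We may suppose that \(B\le r\log a\).

\emph{Factorization.}
By \eqref{eq:circle}, \(|1+z_0\zeta|^{2t}W(y(\zeta))\) is a positive definite
trigonometric polynomial on the circle.
Write it as \(\Theta\Theta^*\), and put \(\Gamma:=(1+z_0\zeta)^t\Theta^{-1}\).
Then \(\Gamma\) is analytic and invertible on the closed disc, and
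\(\Gamma^*\Gamma=W^{-1}\preceq I\) on the circle.
The maximum principle, the Schwarz lemma and the mean value property give
\begin{equation}\label{eq:Gamma}
\begin{gathered}
  \|\Gamma(\zeta)\|\le1,\qquad \|\Gamma(\zeta)-\Gamma(0)\|\le2|\zeta|
  \qquad(|\zeta|\le1),\\
  -2\log|\det\Gamma(0)|=\int\log\det W\dd\mu\le2B+3 .
\end{gathered}
\end{equation}
It remains to show that \(\Gamma(0)\) has many small singular values.

\emph{Residues.}
For \(i=1,\dots,r\), consider
\[
  \Phi_i(\zeta):=\beta(\zeta)^t\,\Gamma(\zeta)\,
  \bigl(b_is(y(\zeta))+P(y(\zeta))u_i\bigr).
\]
On the circle, \(\|\Gamma P\|\le1/K\), and by \eqref{eq:cost} the root mean square
of \(\|\Gamma s\|\) is at most \(\sqrt{5B}/K\).
As \(b_i\le a^{1/16}\) and \(\|u_i\|\le\sqrt{8B}\), the root mean square of
\(\|\Phi_i\|\) is at most \(12\eta_0\sqrt B\,a^{-5/16}\).

The factor \(\beta^t\) cancels the poles of \(p\circ y\) and \(P\circ y\).
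The only poles of \(\Phi_i\) in the disc are thus the simple poles \(-\xi_j\) of the
functions \(\phi_j\circ y\), and the residue theorem yields
\begin{equation}\label{eq:residue}
  \frac1{2\pi\ii}\oint_{|\zeta|=1}\frac{\Phi_i(\zeta)}{\zeta-\xi_i}\dd\zeta
  =\Phi_i(\xi_i)+\sum_{j=1}^rA_{ij}\,\omega_j\,\Gamma(-\xi_j)e_j,
\end{equation}
where \(\omega_j:=a\beta(-\xi_j)^t/y'(-\xi_j)\ge\eps^{1/20}/5\) by \eqref{eq:near0}.
The left-hand side has norm at most \(24\eta_0\sqrt B\,a^{-5/16}\).
By \eqref{eq:probe}, \(\Phi_i(\xi_i)=\Gamma(\xi_i)Ee_i\) for a matrix \(E\) with
\(\|E\|_F\le2\eta_0\).
Let \(X\) have columns \(\Gamma(-\xi_j)e_j\), and let \(D:=\diag(\omega_j)\).
We replace \(\Gamma(\xi_i)\) by \(\Gamma(0)\) with the help of \eqref{eq:Gamma} and
collect the \(r\) identities \eqref{eq:residue} into
\begin{equation}\label{eq:matrix}
  \|XDA^T+\Gamma(0)E\|_F\le28\,\eta_0\sqrt{rB}\,a^{-5/16}.
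\end{equation}

\emph{Conclusion.}
Lemma~\ref{le:cauchy} gives \(\|(DA^T)^{-1}\|\le5\eps^{-3/10}\).
Put \(\tilde E:=E(DA^T)^{-1}\).
Since \(LrB\le L^3\log^3a\), Assumption~\ref{as:range} and \eqref{eq:matrix} imply
\begin{gather*}
  \|\tilde E\|_F\le10\,\eps^{7/10}\sqrt{Lr}\le\sqrt{r/8},\\
  \|X+\Gamma(0)\tilde E\|_F\le140\,\eps^{7/10}\sqrt{LrB}\,\sqrt r\,a^{-5/16}
  \le\sqrt r\,a^{-1/4}.
\end{gather*}
Moreover \(\|X-\Gamma(0)\|_F\le2\sqrt r\,a^{-3/4}\) by \eqref{eq:Gamma}, so that
\(\|\Gamma(0)(I+\tilde E)\|_F\le2\sqrt r\,a^{-1/4}\).

Thus at most \(r/2\) singular values of \(\tilde E\) exceed \(\frac12\), and at most
\(r/4\) singular values of \(\Gamma(0)(I+\tilde E)\) exceed \(4a^{-1/4}\).
On a subspace of dimension at least \(r/4\), we therefore have both
\(\|(I+\tilde E)v\|\ge\frac12\|v\|\) and
\(\|\Gamma(0)(I+\tilde E)v\|\le4a^{-1/4}\|v\|\).
Hence at least \(r/4\) singular values of \(\Gamma(0)\) are at most \(8a^{-1/4}\),
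while none exceeds one.
By \eqref{eq:Gamma},
\[
  5B\ge2B+3\ge\tfrac12r\bigl(\tfrac14\log a-\log8\bigr)\ge\tfrac1{10}r\log a .
  \qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Let Assumption~\ref{as:range} hold.
For all sufficiently large \(n\),
\[
  M_n(t)=\Omega\Bigl(nL\log\kappa_t\Bigl(\log\kappa_t+\frac L{t+1}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
If \(L\ge8(t+1)\log\kappa\), combine Lemmas~\ref{le:few} and~\ref{le:many}.
Otherwise \(L/(t+1)=O(\log\kappa_t)\), because either \(t>L\) or
\(\kappa_t\ge\kappa/4\), and Lemma~\ref{le:many} suffices.
\end{proof}

\section{Optimal schemes}\label{sec:impl}

We may suppose that \(\|b\|=1\), since the decoder knows \(b\).
By the usual volume bound for nets, a vector in the unit ball of \(\R^n\) can be
stored with error \(\delta\) in \(\lceil n\log_2(1+2/\delta)\rceil\) bits.

\subsection{Packing several shifts into one vector}

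Let \(x_i\in[0,\kappa]\) and \(\lambda_i\in[1,\kappa]\), and define
\[
  R_i(x):=\prod_{l\le i}\frac{x-x_l}{x+\lambda_l},\qquad
  \varrho_i:=\max\Bigl\{\Bigl|\frac{R_i(x)}{R_i(-\lambda)}\Bigr|\ \Big|\
  x\in[0,\kappa],\ \lambda\in[1,\kappa]\Bigr\}.
\]
The identity
\((x+\lambda_i)(\lambda+x_i)-(x-x_i)(\lambda-\lambda_i)=(x+\lambda)(x_i+\lambda_i)\)
gives, by telescoping, the classical expansion behind the ADI method:
\begin{equation}\label{eq:adi}
  \frac1{x+\lambda}=\sum_{i=1}^m\frac{x_i+\lambda_i}{\lambda+x_i}\,
  \frac{R_{i-1}(x)}{R_{i-1}(-\lambda)(x+\lambda_i)}
  +\frac{R_m(x)}{R_m(-\lambda)}\,\frac1{x+\lambda}.
\end{equation}
Split the indices into the blocks \(I_j:=\{jk+1,\dots,\min(jk+k,m)\}\),
\(0\le j<m/k\), and let
\[
  w_j(x):=\frac{R_{jk}(x)}{\max_{[0,\kappa]}|R_{jk}|}\prod_{l\in I_j}\frac1{x+\lambda_l}.
\]
The terms of \eqref{eq:adi} with \(i\in I_j\) add up to \(\pi_j(x)w_j(x)\), where
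\(\pi_j(x)=\sum_{l<k}\pi_{jl}x^l\) is a polynomial that depends on \(\lambda\).
One stored vector therefore serves \(k\) shifts.
In Algorithm~\ref{alg:pack} all blocks share a single Horner recurrence, in the
spirit of \citet{ps}.

\begin{algorithm}[htbp]
\caption{Packed storage of shifted systems.}\label{alg:pack}
\begin{algorithmic}[1]
  \State store \(v_j\) with \(\|v_j-w_j(H)b\|\le\delta_j\) for \(0\le j<m/k\)
    \Comment{encoder}
  \State given \(\lambda\), compute the coefficients \(\pi_{jl}\) \Comment{decoder}
  \State \(d\gets\sum_j\pi_{j,k-1}v_j\)
  \For{\(l=k-2,\dots,0\)}
    \State \(d\gets Hd+\sum_j\pi_{jl}v_j\) \Comment{one product}
  \EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:pack}
If \(\varrho_m\le\eps/2\) and \(1\le k\le t+1\), then
\begin{equation}\label{eq:pack}
  M_n(t)\le\sum_{0\le j<m/k}
  \bigl\lceil n\log_2\bigl(1+8\kappa m(2\kappa^2)^k\varrho_{jk}/\eps\bigr)\bigr\rceil .
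\end{equation}
\end{lemma}

\begin{proof}
We have \(|w_j|\le1\) on \([0,\kappa]\).
The contribution of the index \(i\in I_j\) to \(\pi_j(x)\) is
\[
  \frac{\max_{[0,\kappa]}|R_{jk}|}{R_{jk}(-\lambda)}\cdot
  \frac{x_i+\lambda_i}{\lambda+x_i}
  \prod_{l\in I_j,\,l<i}\frac{(x-x_l)(\lambda-\lambda_l)}{\lambda+x_l}
  \prod_{l\in I_j,\,l>i}(x+\lambda_l),
\]
whose modulus is at most \(\varrho_{jk}(2\kappa^2)^k\) on \([0,\kappa]\).
With \(\delta_j:=\eps/(4\kappa m(2\kappa^2)^k\varrho_{jk})\), the storage errors
change the output of Algorithm~\ref{alg:pack} by at most \(\eps/(4\kappa)\) in
Euclidean norm.
This is a relative error of at most \(\eps/2\) in the energy norm, because
\(\|v\|_\lambda\le\sqrt{2\kappa}\,\|v\|\) and
\(\|d(\lambda)\|_\lambda\ge1/\sqrt{2\kappa}\).
The last term of \eqref{eq:adi} adds a relative error of at most \(\varrho_m\).
\end{proof}

For \(e\le a\le\kappa\), the \emph{geometric nodes for \([1,a]\)} are the numbers
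\(x_i=\lambda_i\) obtained by repeating each of \(1,e,\dots,e^{\lfloor\log a\rfloor}\)
exactly \(\lceil\log_2(4/\eps)\rceil\) times.
Then \(m=O(L\log a)\), \(R_i(-\lambda)=1/R_i(\lambda)\), and \(|R_i|\le1\) on
\([0,\infty)\).
A node within a factor \(e\) of \(\lambda\) contributes a factor of modulus at most
\(\tanh\frac12<\frac12\) to \(R_m(\lambda)\).
Hence
\begin{equation}\label{eq:geom}
  |R_m(\lambda)|\le\eps/4\qquad(1\le\lambda\le a).
\end{equation}

\subsection{Using many products}

When \(t\) is large, the decoder can treat large shifts unaided, and the stored
vector only has to resolve the small ones.

\begin{lemma}\label{le:large}
Let Assumption~\ref{as:range} hold and let \(\kappa_t^2\le\kappa\).
Then \(M_n(t)=O(nL\log^2\kappa_t)\) for all sufficiently large \(n\).
\end{lemma}

\begin{proof}
Let \(a:=\kappa_t^2\), take the geometric nodes for \([1,a]\), and let \(T\) be the
Chebyshev polynomial of degree \(k:=\lfloor t/2\rfloor\) for \([0,\kappa]\).
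From \(t=L(\sqrt{\kappa/\kappa_t}-1)\) we get
\(k\sqrt{a/\kappa}\ge\frac14L\sqrt{\kappa_t}\).
The zeros of \(T\) lie in \([0,\kappa]\), so for \(\operatorname{Re}z\le-a\),
\begin{equation}\label{eq:cheb}
  |T(z)|\ge|T(-a)|\ge\tfrac12e^{k\sqrt{a/\kappa}}\ge16\,(16a)^m/\eps .
\end{equation}
The last step uses \(m\log(16a)=O(L\log^2\kappa_t)\) and \(\kappa_t\ge\kappa_0\).
If \(\lambda>a\), the decoder applies the polynomial
\((1-T(x)/T(-\lambda))/(x+\lambda)\) to \(b\), with relative error at most \(\eps\).

Now let \(\lambda\le a\), and put
\[
  w(x):=\prod_{i=1}^m\frac{x+4a}{x+\lambda_i},\qquad
  F(x):=\frac{1-R_m(x)R_m(\lambda)}{(x+\lambda)\,w(x)} .
\]
Then \(1\le w\le(4a)^m\) on \([0,\kappa]\).
The rational function \(F\) vanishes at infinity and has \(-4a\) as its only pole.
On the circle \(|z+4a|=2a\) we have \(|z\pm\lambda_i|\le7a\) and
\(|z+\lambda|\ge a\), so \(|F(z)|\le2\cdot4^m/a\).
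Integrating over that circle, define
\[
  Q(x):=\frac1{2\pi\ii}\oint F(z)\,\frac{1-T(x)/T(z)}{x-z}\dd z,
\]
a real polynomial of degree less than \(k\).
For \(x\in[0,\kappa]\), the integral without the term \(T(x)/T(z)\) equals \(F(x)\).
Since \(|x-z|\ge x+\lambda\), \eqref{eq:cheb} gives
\(|Q-F|\,w\le\eps/(4(x+\lambda))\).
With \eqref{eq:geom}, we obtain on \([0,\kappa]\)
\begin{equation}\label{eq:Q}
  \Bigl|Q(x)w(x)-\frac1{x+\lambda}\Bigr|\le\frac{\eps}{2(x+\lambda)},\qquad
  |Q(x)|\le\frac2{x+\lambda}.
\end{equation}

The function \(\theta\mapsto(a+\kappa\sin^2(\theta/2))^{1/2}\) has Lipschitz constant
at most \(\frac12\sqrt\kappa\).
By Jackson's theorem, some polynomial \(\psi\) of degree at most \(k\) is within
\(O(\sqrt\kappa/k)\) of \(\sqrt{x+a}\) on \([0,\kappa]\).
As \(k\sqrt{a/\kappa}\) is large,
\(\frac12\sqrt{x+a}\le\psi(x)\le2\sqrt{x+a}\) there.

The encoder stores \(v:=\psi(H)^{-1}w(H)b\), which does not depend on \(\lambda\),
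with relative error \(\delta:=\eps/(16\sqrt a\,(4a)^m)\).
This takes \(O(n\log(1/\delta))=O(nL\log^2\kappa_t)\) bits, plus a number independent
of \(n\) for the binary exponent of \(\|v\|\).
The decoder multiplies the stored vector by \(Q(H)\psi(H)\), using at most \(t\)
products.
We have \(\|v\|\le2(4a)^m\|d(\lambda)\|_\lambda\) and
\((x+\lambda)Q^2\psi^2\le16a\).
The storage error thus contributes at most
\(4\sqrt a\,\delta\|v\|\le\frac12\eps\|d(\lambda)\|_\lambda\) in the energy norm, and
\eqref{eq:Q} bounds the rest by the same amount.
\end{proof}

\begin{theorem}[Storage complexity of shifted systems]\label{th:main}
There are absolute constants \(\eps_0\), \(\kappa_0\), \(c_1\), \(c_2>0\) such that,
whenever \(\eps\le\eps_0\), \(\kappa_t\ge\kappa_0\) and \(n\ge n_0(\kappa,\eps,t)\),
\[
  c_1\le\frac{M_n(t)}{nL\log\kappa_t\,\bigl(\log\kappa_t+L/(t+1)\bigr)}\le c_2 .
\]
\end{theorem}

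\begin{proof}
The lower bound is Theorem~\ref{th:lower}.
If \(\kappa_t^2\le\kappa\), the upper bound is Lemma~\ref{le:large}.
Otherwise \(\log\kappa\le2\log\kappa_t\), and we apply Lemma~\ref{le:pack} with the
geometric nodes for \([1,\kappa]\) and \(k:=\min(t+1,m)\).
All \(\varrho_i\le1\), and \(\varrho_m\le\eps/4\) by \eqref{eq:geom}.
The sum \eqref{eq:pack} has at most \(2m/k\) terms, each
\(O(n(L+k\log\kappa))\), and \(m=O(L\log\kappa)\).
\end{proof}

\subsection{Asymptotic analysis}

At high accuracy the two bounds agree to leading order.
Fix \(\kappa>1\), start from \(x_1=0\) and \(\lambda_1=1\), and let \(x_{i+1}\)
maximize \(|R_i(x)|\) on \([0,\kappa]\) and \(\lambda_{i+1}\) minimize
\(|R_i(-\lambda)|\) on \([1,\kappa]\).
\citet{bagby} proved that for these points
\begin{equation}\label{eq:bagby}
  \lim_{i\to\infty}\varrho_i^{1/i}=e^{-\gamma},
\end{equation}
where \(\gamma=\gamma(\kappa)\in(0,\infty)\) is the modulus of the condenser formed
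by \([0,\kappa]\) and \([-\kappa,-1]\).
It is also the exponential rate of the Zolotarev numbers of the two intervals, and
behaves like \(\pi^2/\log\kappa\) for large \(\kappa\) \citep{bt}.

\begin{theorem}[Leading constant]\label{th:sharp}
Fix \(\kappa>1\) and \(t\ge0\).
As \(\eps\to0\), both \(\liminf_nM_n(t)/n\) and \(\limsup_nM_n(t)/n\) are equal to
\[
  (1+o(1))\,\frac{L^2}{2\gamma\,(t+1)\log2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:bagby}, \(\varrho_m\le\eps/2\) for some \(m=(1+o(1))L/\gamma\), and
\(\log\varrho_i=-\gamma i+o(L)\) uniformly for \(i=O(L)\).
Lemma~\ref{le:pack} with \(k=t+1\) gives
\[
  \limsup_n\frac{M_n(t)\log2}n\le\sum_{0\le j<m/k}\bigl(\max(L-\gamma jk,0)+o(L)\bigr)
  =\frac{L^2}{2\gamma k}+o(L^2).
\]
For the converse, we use Lemma~\ref{le:det} with \(r:=\lfloor L/\gamma\rfloor\), the
same points \(x_i\), and \(\phi_j(x):=1/(x+\lambda_j)\).
Evaluate \eqref{eq:adi} with \(m=r\) at \((x_i,\lambda_j)\).
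The remainder vanishes, and so does the \(l\)th term when \(l>\min(i,j)\).
This is an LU factorization of \(C^T\), whose \(l\)th pivot has modulus
\(\varrho_{l-1}/(x_l+\lambda_l)\).
Hence \(\log|\det C|=-\frac12\gamma r^2+o(L^2)\).
The number \(B:=1+\liminf_nM_n(t)\log2/n\) is admissible and \(O(L^2)\), so
\eqref{eq:det} becomes \((t+1)B\ge L^2/(2\gamma)-o(L^2)\).
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Cubic and trust-region subproblems}

An optimization method asks for a regularization parameter or a radius rather than
a shift, and it judges the answer by the decrease of the model.
This does not make the task easier.

\begin{corollary}\label{co:cubic}
Let Assumption~\ref{as:range} hold.
Suppose that a scheme with \(M\) bits and \(t\) products has the following property.
For all \(0\preceq H\preceq\kappa I\), all \(b\), and every request \(\alpha\) for
which the minimizer of \eqref{eq:cubic} is \(d^*=d(\lambda)\) with
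\(\lambda\in[1,\kappa]\), it returns \(d\) with
\[
  c^\alpha(d)-c^\alpha(d^*)\le\eps^2\bigl(c^\alpha(0)-c^\alpha(d^*)\bigr).
\]
Then \(M\) obeys the lower bound of Theorem~\ref{th:lower} for all sufficiently
large \(n\).
The same is true for the minimization of \(q\) subject to \(\|d\|\le\Delta\), with
requests \(\Delta\) and feasible answers.
\end{corollary}

\begin{proof}
In the cubic case \(\lambda=\|d^*\|/\alpha\), and expansion gives
\[
  c^\alpha(d)-c^\alpha(d^*)=\tfrac12\|d-d^*\|_\lambda^2
  +\frac{(\|d\|-\|d^*\|)^2(2\|d\|+\|d^*\|)}{6\alpha}.
\]
In the trust-region case \(\|d^*\|=\Delta\), and
\(q(d)-q(d^*)=\frac12\|d-d^*\|_\lambda^2+\frac12\lambda(\Delta^2-\|d\|^2)\).
In both cases the gap is at least \(\frac12\|d-d^*\|_\lambda^2\), and at \(d=0\) it
is at most \(\|d^*\|_\lambda^2\).
Thus \(\|d-d^*\|_\lambda\le2\eps\|d^*\|_\lambda\).
On the instances \eqref{eq:instance}, \(\|d(\lambda)\|\) does not depend on \(U\).
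A request \(\lambda\) can therefore be replaced by the fixed request
\(\alpha=\|d(\lambda)\|/\lambda\) or \(\Delta=\|d(\lambda)\|\), and
Lemmas~\ref{le:few} and~\ref{le:many} apply with \(2\eps\) in place of \(\eps\).
This changes \(L\) and \(\kappa_t\) by bounded factors.
\end{proof}

\subsection{Entire Krylov spaces}

A method that keeps its Lanczos vectors can form any element of the Krylov space.
Let the requests be the polynomials \(\phi\) of degree less than \(k\) with
\(|\phi|\le1\) on \([0,\kappa]\).
Let \(N_n(t)\) be the least number of bits with which \(\phi(H)b\) can be returned
with error at most \(\eps\|b\|\), using \(t\) products, whenever
\(0\preceq H\preceq\kappa I\).

\begin{theorem}\label{th:krylov}
Fix \(\kappa\), \(k\) and \(t\), and suppose that \(t+1\) divides \(k\).
As \(\eps\to0\), both \(\liminf_nN_n(t)/n\) and \(\limsup_nN_n(t)/n\) are equal to
\[
  \Bigl(\frac k{t+1}-1+o(1)\Bigr)\log_2\frac1\eps .
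\]
\end{theorem}

\begin{proof}
If \(k=t+1\), nothing needs to be stored.
Otherwise write \(\phi(x)=\sum_j\pi_j(x)(x/\kappa)^{j(t+1)}\), where
\(0\le j<k/(t+1)\) and the \(\pi_j\) have degree at most \(t\) and coefficients
bounded in terms of \(k\) and \(\kappa\).
Store the vectors \((H/\kappa)^{j(t+1)}b\) for \(j\ge1\), with error a small fixed
multiple of \(\eps\), and decode by the recurrence of Algorithm~\ref{alg:pack}.
This proves the upper bound.
For the lower bound, apply Lemma~\ref{le:det} with \(r=k\),
\(\phi_j(x)=(x/\kappa)^{j-1}\), fixed distinct points \(x_i\), and
\(B:=1+\liminf_nN_n(t)\log2/n=O(L)\).
It yields \((t+1)B\ge(k-t-1)L-O(\log L)\).
\end{proof}

The cases \(t=0\) and \(t=k-1\) correspond to storing the basis and to generating it
again.

\subsection{Randomized and block methods}

All our lower bounds remain valid in two more permissive models.
First, encoder and decoder may share a random seed, provided that on every instance
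all requests are answered correctly with probability at least \(\frac12\).
Some seed then succeeds for half of the matrices \(U\), and \(e^{-Bn}\) is merely
halved in the proof of Lemma~\ref{le:reduction}.
Second, each of the \(t\) products may be a block product with any fixed number of
columns.
This only increases the number of columns of \(G\) in Lemma~\ref{le:sim}, and with
it \(J\), which affects nothing but the threshold on \(n\).

\section*{Discussion}

Theorem~\ref{th:main} describes the exchange between memory and Hessian-vector
products for shifted systems, up to absolute constants and for all algorithms.
At moderate accuracy it supports the design of \citet{do}: storage of the order of
one vector per shift on a geometric grid is unavoidable, short of a number of
products that approaches the cost of a new solve on a logarithmic scale.
At high accuracy the conclusion is different.
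About \(L/\log\kappa\) products reduce the storage by a factor of that order, and in
the limit of Theorem~\ref{th:sharp} a single product halves it.

The model has limits.
The results concern the worst case and large \(n\), and we have not estimated the
threshold \(n_0\).
The work of the encoder and the workspace of the decoder are free, which strengthens
the lower bounds but means that the schemes of Section~\ref{sec:impl} are not yet
solvers.
They use exact arithmetic and stored vectors with long entries, and we have not
tested them numerically.
The lower bounds apply to any method that also handles indefinite Hessians, whereas
the upper bounds are proved for semidefinite ones only.

Two questions remain open.
One is whether the optimal word can be built in a single pass, in the space it
finally occupies and with the products of one solve.
The other is the leading constant when \(t\) is proportional to \(L\), where the two
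terms of \eqref{eq:main} are of comparable size for fixed \(\kappa\).

\end{document}
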